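\documentclass[11pt]{article}
\usepackage{amsmath, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Ordering Pitman--Yor Priors in Bayesian Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a two-armed bandit, $n$ observations are taken in sequence, each from an arm chosen in the light of the data, so as to maximize their expected discounted sum. Yu (2011) showed that, under Dirichlet process priors, the value of the bandit increases with the prior mean in the increasing convex order and decreases with the prior weight. We extend both results to Pitman--Yor priors, with index $\sigma$ and weight $\theta$, and determine exactly which of these priors are ordered. For continuous prior means we show that (i) the value increases with the prior mean in the increasing convex order; (ii) an arm with parameters $(\sigma,\theta)$ is worth at least as much as one with parameters $(\tilde\sigma,\tilde\theta)$ in every bandit if and only if $\sigma\le\tilde\sigma$ and $\theta+\sigma\le\tilde\theta+\tilde\sigma$. The other arm may have any prior. In the Dirichlet case continuity is not needed, and we also sharpen Yu's inequality: raising the prior weight reduces the value of learning by an explicit factor.

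{\bf Keywords:} Bayesian bandits; convex order; Pitman--Yor process; P\'olya urn.

{\bf MSC 2020:} Primary 62L05, 62C10; Secondary 60E15, 60G57.
\end{abstract}

\section{Introduction}
A bandit problem asks how to divide a sequence of trials among sources of random payoffs (arms) whose distributions can be learned only by sampling. Berry and Fristedt (1985) give an account of the Bayesian theory. We work with two arms and $n$ stages. Arm $i$ yields independent observations from an unknown distribution $P_i$, and $P_1,P_2$ are independent a priori. At each stage one arm is observed, and the $k$th observation is weighted by $a_k\ge0$. We call $A_n=(a_1,\ldots,a_n)$ the discount sequence. The {\it value} of the bandit is the largest expected weighted sum that a strategy can achieve. All observations are assumed to have finite expectations.

Clayton and Berry (1985) and Chattopadhyay (1994) studied this problem under Dirichlet process priors ${\rm DP}(\theta F)$, where $F$ is the prior mean and $\theta$ the prior weight. Yu (2011) proved that the value increases with $F$ in the increasing convex order and decreases with $\theta$. This confirmed a conjecture of Clayton and Berry and extended a result of Gittins and Wang (1992) on Bernoulli arms. Yu (2017) contains these theorems together with analogues for conjugate priors in exponential families. Related convex order results have been obtained by Letac and Piccioni (2018) for the mean of a Dirichlet process, and by Bayraktar and Wang (2026) for posterior updates in one-parameter exponential families.

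The standard extension of the Dirichlet process is the two-parameter process of Pitman and Yor (1997). For an index $\sigma\in[0,1)$ and a weight $\theta>-\sigma$, we write $P\sim{\rm PY}(\sigma,\theta,F)$ if
$$P=\sum_{j\ge1}U_j\prod_{l<j}(1-U_l)\,\delta_{\xi_j},\qquad U_j\sim{\rm Beta}(1-\sigma,\theta+j\sigma),\quad \xi_j\sim F,$$
with all variables independent. The case $\sigma=0$ is ${\rm DP}(\theta F)$. When $\sigma>0$ the posterior is no longer in the family, and the induction of Yu (2011) does not apply. There is also a new question, namely how the two parameters trade off against each other.

This paper gives a complete answer. Let $W(\sigma,\theta,F)$ be the value when $P_1\sim{\rm PY}(\sigma,\theta,F)$; the prior of arm 2 and the discount sequence are suppressed in the notation. The orders $\le_{\rm cx}$ and $\le_{\rm icx}$ are recalled below.

\begin{theorem}\label{main}
Let $\sigma,\tilde\sigma\in[0,1)$, $\theta>-\sigma$ and $\tilde\theta>-\tilde\sigma$. The following are equivalent.
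\begin{itemize}
\item[(a)] $\sigma\le\tilde\sigma$ and $\theta+\sigma\le\tilde\theta+\tilde\sigma$.
\item[(b)] For every prior on arm 2, every $A_n$, and all $\tilde F\le_{\rm icx}F$ with finite means and $F$ continuous,
\begin{equation}\label{mainineq}
W(\tilde\sigma,\tilde\theta,\tilde F)\le W(\sigma,\theta,F).
\end{equation}
\item[(c)] Inequality (\ref{mainineq}) holds whenever $\tilde F=F$ is continuous and has bounded support, arm 2 pays a known constant, and $A_n=(1,\ldots,1)$.
\end{itemize}
If $\sigma=0$, then (a) implies (\ref{mainineq}) without the continuity assumption.
\end{theorem}

Taking $\sigma=\tilde\sigma=0$ gives both theorems of Yu (2011). In that case we also prove a quantitative strengthening (Proposition~\ref{rate}). For $\sigma>0$ the continuity assumption cannot be removed (Remark 3).

Condition (a) allows $\tilde\theta<\theta$. For example, ${\rm DP}(\theta F)$ is at least as valuable as ${\rm PY}(\tilde\sigma,\theta-\tilde\sigma,F)$, although the latter has a smaller, possibly negative, weight. This is the difficult part of the theorem. Raising the index lowers the value, lowering the weight raises it, and we must show that the first effect prevails whatever the rest of the problem may be. Sections 2 and 3 treat $F$ and $\theta$ by letting one arm simulate another, in the spirit of Blackwell (1953). Section 4 treats the trade-off, and Section 5 proves necessity.

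We write $\tilde F\le_{\rm cx}F$ if $\int f\,d\tilde F\le\int f\,dF$ for all convex $f$, and $\tilde F\le_{\rm icx}F$ if this holds for all increasing convex $f$. For distributions with finite means, $\tilde F\le_{\rm icx}F$ if and only if there is a pair $\tilde\xi\sim\tilde F$, $\xi\sim F$ with $E(\xi|\tilde\xi)\ge\tilde\xi$ (Strassen 1965). Monotonicity is meant in the weak sense. Throughout, $\mu$ is the mean of $F$, and $Y$ is a variable with law $F$, independent of everything else.

\section{Prior mean monotonicity}
We describe arm 1 by an urn. A state
$$s=(\sigma,t;\,b_1,\ldots,b_K;\,x_1,\ldots,x_K)$$
consists of an index $\sigma$, a {\it fresh weight} $t\ge0$, and $K$ atoms with weights $b_j>0$ and values $x_j$. The order of the atoms is immaterial. Put $M=t+\sum_jb_j$.
\begin{itemize}
\item With probability $b_i/M$ a draw gives atom $i$, whose weight then increases by 1. The new state is denoted by $s_i$.
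\item With probability $t/M$ it gives a new atom $*$, with weight $1-\sigma$ and value $Y$, and $t$ increases by $\sigma$. The new state is denoted by $s_*$.
\end{itemize}
The payoff is the value of the atom drawn, and has mean $m(s)=(t\mu+\sum_jb_jx_j)/M$. The probability of a sequence of draws depends only on how often each atom appears, so the draws are exchangeable. By the prediction rule of Pitman (1995), a sample from ${\rm PY}(\sigma,\theta,F)$ consists of a first atom with value $Y$, followed by draws from the urn
\begin{equation}\label{first}
(\sigma,\beta;\,1-\sigma;\,Y),\qquad \beta=\theta+\sigma.
\end{equation}

Let $V(\sigma,\theta,F)$ be the value when the player is also told which atom is drawn. Clearly $W\le V$. Equality holds if $F$ is continuous, because ties then identify the atoms. It also holds if $\sigma=0$, because the prediction rule then depends only on the observed values.

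Our induction requires a class of problems larger than two-armed bandits. A {\it source} is a random sequence of observations $O_0,O_1,\ldots$ and integrable payoffs $X_1,X_2,\ldots$. Here $O_0$ is announced in advance, and the $k$th use of the source shows $O_k$ and pays $X_k$. A {\it problem} of length $n$ consists of $A_n$, a finite list of actions, and an observed environment with a standard Borel state space. At stage $k$ the chosen action and the state of the environment determine the law of its next state, through randomness independent of the source. That next state specifies a reward $w$ and an indicator $\iota$. If $\iota=1$, the source is used, and $a_k$ times its payoff is added to $w$. Rewards are assumed integrable from every state under every strategy. A bandit is such a problem, with the history of arm 2 as its environment. From now on $V$ refers to an arbitrary problem.

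When the source is an urn, the value function satisfies
\begin{equation}\label{bellman}
V(s)=\max_{\rm actions}E\big[w+(1-\iota)\phi(s)+\iota\{a_1m(s)+T\phi(s)\}\big].
\end{equation}
Here $\phi$, which depends on the next state of the environment, is the value function of the remaining problem of length $n-1$, and
$$T\phi(s)=\frac1M\Big\{\sum_{i=1}^K b_i\phi(s_i)+t\phi(s_*)\Big\}.$$
Terms evaluated at $s_*$ are always understood to be averaged over the value of the new atom.

\begin{lemma}\label{sim}
Let two sources be defined on one probability space, the second with no announcement. Suppose that $\tilde O_k$ can be generated from $O_0,\ldots,O_k$ and random numbers independent of the first source, and that
$$E(X_k-\tilde X_k\mid\tilde O_1,\ldots,\tilde O_{k-1})\ge0,\qquad k\ge1.$$
Then in every problem the first source has a value at least as large as the second.
\end{lemma}
\begin{proof}
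A player who has the first source can run any strategy for the second on the generated observations. The rewards $w$ are unchanged. The event that the $k$th use occurs at stage $j$ is determined by $\tilde O_1,\ldots,\tilde O_{k-1}$ and by randomness independent of both sources. Hence $X_k-\tilde X_k$ has a nonnegative integral over this event. Multiply by $a_j$ and sum over $j$ and $k$. Finally, private randomization does not raise the value of a problem.
\end{proof}

\begin{theorem}\label{mean}
If $\tilde F\le_{\rm icx}F$, both with finite means, then $V(\sigma,\theta,\tilde F)\le V(\sigma,\theta,F)$.
\end{theorem}
\begin{proof}
Take a Strassen pair $(\tilde\xi,\xi)$. When a new atom with value $x$ appears, give it a second value drawn from the law of $\tilde\xi$ given $\xi=x$. Reporting the same atoms with their second values simulates the arm with prior mean $\tilde F$. Given the sequence of atoms and all second values, each true value has conditional mean at least its second value. Lemma~\ref{sim} applies.
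\end{proof}

We shall often split an urn in two. Choose a set $D$ of atoms and $e\in[0,t]$ with $B=e+\sum_{j\in D}b_j>0$. The {\it inner urn} has the atoms in $D$ and fresh weight $e$. The {\it outer urn} has the other atoms, fresh weight $t-e$, and an extra atom $\dagger$ of weight $B$. Whenever $\dagger$ is drawn, we draw from the inner urn.

The weight of $\dagger$ remains equal to the total inner weight, so the pair evolves as the original urn. It also shows in which urn a new atom was born, but this does not affect the transition probabilities of the combined state. By backward induction, the pair and the original urn have the same value and the same optimal actions. For the same reason, two atoms with a common value may be replaced by one atom carrying the sum of their weights.

\begin{lemma}\label{merge}
Split $s$ as above, and let $s[y]$ be the outer urn with $\dagger$ replaced by an ordinary atom of weight $B$ and value $y$.
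\begin{itemize}
\item[(i)] If $Z$ has law $(eF+\sum_{j\in D}b_j\delta_{x_j})/B$, then $V(s)\le EV(s[Z])$.
\item[(ii)] Let $i\notin D$ be an atom and $0\le z<1$. Let $\Psi(z,s')$ be the value of the pair when weight $zB$ is moved from $\dagger$ to $i$ and the inner urn is put in an arbitrary state $s'$. Then
$$\Psi(z,s')\le(1-z)\Psi(0,s')+zV(s[x_i]).$$
\end{itemize}
\end{lemma}
\begin{proof}
In both parts we compare two sources that share the draws of the outer urn of $s$. They differ only in what they return at the $l$th draw of $\dagger$.

(i) Let $Z_0,Z_1,\ldots$ be draws from the inner urn. The first source announces $Z_0$ and always returns it. The second returns $Z_l$, which the player can generate from the conditional law of the sequence given $Z_0$. Interchanging $Z_0$ and $Z_l$ preserves the joint law and the past of the second source, and it interchanges the two payoffs. Their conditional means are therefore equal, and Lemma~\ref{sim} applies.

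(ii) Assume $z>0$. Let $Z_1,Z_2,\ldots$ be draws from $s'$. Let $C_0,C_1,\ldots$ be an independent two-colour P\'olya sequence, with initial weights $zB$ for colour 1 and $(1-z)B$ for colour 0. The first source announces $C_0$, and returns $x_i$ if $C_0=1$ and $Z_l$ otherwise. Its value is the right-hand side. The second returns $x_i$ if $C_l=1$ and $Z_l$ otherwise. By exchangeability the retained $Z_l$ are distributed as successive draws from $s'$, so its value is $\Psi(z,s')$. Given $C_0$, the player can generate the other $C_l$, and also the $Z_l$ if $C_0=1$. Now interchange $C_0$ and $C_l$ and argue as in (i).
\end{proof}

\section{Prior weight monotonicity}
This section shows that the value decreases with $\theta$ for each fixed index, and bounds the size of the decrease in the Dirichlet case.

\begin{theorem}\label{weight}
If $-\sigma<\theta<\tilde\theta$, then $V(\sigma,\tilde\theta,F)\le V(\sigma,\theta,F)$.
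\end{theorem}

Let $g(\sigma,\beta)$ be the expected value of $V$ at the random state (\ref{first}). The first draw has mean $\mu$ for all parameter values. Hence, by (\ref{bellman}) and induction on the length, an inequality between two values of $g$ that holds in all problems implies the same inequality between the corresponding values $V(\sigma,\theta,F)$.

Write $\eta s$ for the state with $t$ and all $b_j$ multiplied by $\eta$, the index being unchanged.

\begin{lemma}\label{scale}
If $\eta>1$, then $V(\eta s)\le V(s)$.
\end{lemma}
\begin{proof}
Let $(X_k)_{k\ge0}$ and $(X_k')_{k\ge0}$ be draws from the urns $s$ and $(\eta-1)s$. Let $(C_k)_{k\ge0}$ be a P\'olya sequence with weights $M$ for colour 1 and $(\eta-1)M$ for colour 0. Take the three sequences independent. Put $Z_k=X_k$ if $C_k=1$ and $Z_k=X_k'$ otherwise.

As in the splitting construction, given $(C_j,Z_j)_{j<k}$, the draw $Z_k$ follows the prediction rule of the urn $\eta s$, which involves only the earlier $Z_j$. Also $C_0$ is independent of $Z_0$, since the two urns are proportional. Thus $C_0$ is independent of the whole sequence $(Z_k)$.

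Condition on $C_0=1$. This changes neither the law of $(X_k)$ nor that of $(Z_k)$, and it makes $Z_0=X_0$. The player can generate $Z_1,\ldots,Z_k$ from $X_1,\ldots,X_k$. With $\mathcal F$ generated by $Z_1,\ldots,Z_{k-1}$, exchangeability of each sequence gives, for the payoffs,
$$E(X_k|\mathcal F)=E(X_0|\mathcal F)=E(Z_0|\mathcal F)=E(Z_k|\mathcal F).$$
Apply Lemma~\ref{sim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{weight}]
We follow the two-step rescaling of Yu (2011). Put $\eta=(\tilde\theta+1)/(\theta+1)$, $\beta=\theta+\sigma$ and $\tilde\beta=\tilde\theta+\sigma$. Then
$$g(\sigma,\tilde\beta)\le EV\big(\sigma,\tilde\beta/\eta;\,(1-\sigma)/\eta;\,Y\big)\le g(\sigma,\beta).$$
The first inequality is Lemma~\ref{scale}. The second is Lemma~\ref{merge}(i) with $D=\{1\}$ and $e=(1-\sigma)(1-1/\eta)$. Indeed, the merged atom has weight $1-\sigma$, its value has unconditional law $F$, and the remaining fresh weight is $\beta$.
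\end{proof}

For Dirichlet arms the inequality survives a dilation of the better known arm. Let $F_c$ be the law of $\mu+c(Y-\mu)$, and let $W_0$ be the value of the bandit when arm 1 pays the constant $\mu$. The difference $W-W_0\ge0$ is the value of learning about arm 1.

\begin{proposition}\label{rate}
Let $n\ge2$, $0<\theta<\tilde\theta$, and
$$\rho=1-\frac{\tilde\theta(\tilde\theta-\theta)}{(\tilde\theta+n-2)(\tilde\theta+n-1)}\in(0,1).$$
Then $W(0,\tilde\theta,F_{1/\rho})\le W(0,\theta,F)$, and
$$W(0,\tilde\theta,F)-W_0\le\rho\,\{W(0,\theta,F)-W_0\}.$$
\end{proposition}
\begin{proof}
When $\sigma=0$ we identify a state with the measure $tF+\sum_jb_j\delta_{x_j}$. Put $c=1/\rho$, and regard the dilated arm as a ${\rm DP}(\tilde\theta F)$ arm on which an observation $x$ pays $\mu+c(x-\mu)$. After $j$ draws, let $q$ be its predictive distribution and put $\pi=F+c(q-F)$. The expected next payoff is the mean of $\pi$.

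For $j\le n-2$ put $\gamma=c(\theta+j+1)/(\tilde\theta+j+1)$. The measure $\pi-\gamma q=(c-\gamma)q-(c-1)F$ has nonnegative weights on the observed atoms. Its fresh weight is
$$c\left\{\frac{\tilde\theta(\tilde\theta-\theta)}{(\tilde\theta+j)(\tilde\theta+j+1)}-(1-\rho)\right\}\ge0.$$
Hence $\nu_x=\pi-\gamma q+\gamma\delta_x$ is a probability measure, and $\int\nu_x\,q(dx)=\pi$. A further draw $x$ changes $\pi$ to $\pi'$, where
$$(\theta+j+1)\pi'=(\theta+j)\pi+\nu_x.$$
In particular $\pi$ is a probability measure for all $j\le n-1$. Lemma~\ref{merge}(i), with $\nu_x$ as the inner urn, gives for any value function $\phi$
$$\int\phi\big((\theta+j+1)\pi'\big)\,q(dx)\le\int\phi\big((\theta+j)\pi+\delta_y\big)\,\pi(dy)=T\phi\big((\theta+j)\pi\big).$$
By (\ref{bellman}) and induction on $l$, the dilated arm with $l\le n-j$ stages left is worth at most the urn $(\theta+j)\pi$. The case $j=0$, $l=n$ is the first claim.

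The payoff of a fixed strategy is affine in the dilation factor $c$, so the value is convex in $c\ge0$. It equals $W_0$ at $c=0$. Comparing $c=0$, $1$ and $1/\rho$ gives the second claim.
\end{proof}

{\bf Remark 1.} The first claim fails for every constant smaller than $(\theta+n-1)/(\tilde\theta+n-1)$ in place of $\rho$. To see this, take $F$ uniform on $\{0,1\}$ and $A_n=(0,\ldots,0,1)$, and let arm 2 pay the largest posterior mean that the ${\rm DP}(\theta F)$ arm can reach in $n-1$ draws. Thus $\rho$ is optimal for $n=2$, and $1-\rho$ is always at least $\tilde\theta/(\tilde\theta+n-2)$ times its best possible value. We have not determined the best constant for $n\ge3$.

\section{Prior index monotonicity}
We now move along the boundary of the region in Theorem~\ref{main}(a), raising the index and lowering the weight by the same amount.

\begin{theorem}\label{index}
For each $\beta>0$, the value $V(\sigma,\beta-\sigma,F)$ decreases in $\sigma\in[0,1)$.
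\end{theorem}

The proof occupies this section. Its core is Lemma~\ref{key}, which bounds the gain from scaling down the weights of an urn by the gain from merging its atoms. We consider states with
$$\sigma>0,\qquad K\ge1,\qquad \beta:=t-(K-1)\sigma>0.$$
Note that $\beta$ is unchanged by a draw.

Since $V$ need not be differentiable, we differentiate with the strategy held fixed. (Bayraktar and Wang (2026) use the same envelope device for posterior updates.) The payoff of a fixed strategy is a finite sum over the possible patterns of atoms in $n$ draws. Each term is the probability of a pattern, a smooth function of $(\sigma,t,b)$, times a coefficient that does not depend on these parameters. The coefficients are bounded uniformly over strategies.

The {\it canonical} strategy at $s$ always takes the first optimal action in the list. We write $\partial_\sigma V(s)$, $\partial_tV(s)$ and $\partial_jV(s)$ for the derivatives of its payoff with respect to $\sigma$, $t$ and $b_j$. This payoff is at most $V$, with equality at $s$. Therefore
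\begin{equation}\label{envelope}
V(s+zv)\le V(s)+zc\ \text{ for small }z>0\quad\Longrightarrow\quad\partial_vV(s)\le c.
\end{equation}
The canonical strategy continues canonically, so its derivatives are obtained by differentiating (\ref{bellman}) at the canonical action. Suppose that $L\phi(s)$ is a linear combination of derivatives plus a nonnegative combination of differences $E\phi(s')-\phi(s)$, and that $Lm=0$. The canonical action at $s$ gives a lower bound for $V(s')$, and so
\begin{equation}\label{step}
LV(s)\ge E\big[(1-\iota)L\phi(s)+\iota\,LT\phi(s)\big].
\end{equation}

Let $S$ be a set of $r\ge1$ atoms. Let $s^{S,y}$ be the state in which these atoms, together with fresh weight $(r-1)\sigma$, are replaced by one atom of value $y$ and weight $B_S=\sum_{j\in S}b_j+(r-1)\sigma$. This preserves $M$ and $\beta$. Let $Z_S$ have law $\{\sum_{j\in S}b_j\delta_{x_j}+(r-1)\sigma F\}/B_S$. Put $\kappa_1(t)=1$ and
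$$\kappa_r(t)=\frac{(r-2)!\,\sigma^{r-2}}{(t-\sigma)(t-2\sigma)\cdots(t-(r-1)\sigma)},\qquad r\ge2.$$
Then $t\kappa_2(t+\sigma)=1$, and for $r\ge2$,
\begin{equation}\label{rates}
t\kappa_r(t+\sigma)=\{t-(r-1)\sigma\}\kappa_r(t),\qquad t\kappa_{r+1}(t+\sigma)=(r-1)\sigma\kappa_r(t).
\end{equation}
For $i\in S$ and $r\ge2$ define
\begin{align*}
G_S\phi(s)&=\kappa_r(t)\{E\phi(s^{S,Z_S})-\phi(s)\},\\
J_{S,i}\phi(s)&=\kappa_r(t)\{\phi(s^{S,x_i})-\phi(s)\},
\end{align*}
and for singletons define
\begin{align*}
G_{\{i\}}\phi(s)&=(\partial_i-\partial_t)\phi(s)+b_i^{-1}\{E\phi(s^{\{i\},Y})-\phi(s)\},\\
J_{\{i\},i}\phi(s)&=(\partial_i-\partial_t)\phi(s).
\end{align*}
The $\kappa_r$ are the merger rates in the infinitesimal form of the coagulation--fragmentation duality of Pitman (1999). That duality suggested these operators, but we verify directly all that we use.

One checks that $G_Sm=0$. Moreover,
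\begin{equation}\label{Gpos}
G_SV\ge0\qquad\text{for every value function }V.
\end{equation}
For $r\ge2$ this is Lemma~\ref{merge}(i). For $S=\{i\}$, move weight $z$ from $b_i$ to $t$, apply Lemma~\ref{merge}(i) to the resulting state with $D=\{i\}$ and $e=z$, and use (\ref{envelope}).

If $H_i$ is a function of the state and of a marked atom $i$, we write
$$\av{H_i}=\frac1M\Big\{\sum_{i=1}^Kb_iH_i(s_i)+tH_*(s_*)\Big\}$$
for its expectation after one draw, with the drawn atom marked. In particular $\av{\phi}=T\phi(s)$. We abbreviate $S\cup\{*\}$ to $S*$.

\begin{lemma}\label{ident}
For every value function $\phi$ and every nonempty $S\subset\{1,\ldots,K\}$,
\begin{gather}
\sum_{i\in S}b_iJ_{S,i}\phi(s_i)+tJ_{S*,*}\phi(s_*)=\sum_{i\in S}b_iG_S\phi(s_i)+tG_{S*}\phi(s_*),\label{id1}\\
G_ST\phi(s)=\av{G_S\phi}+(t/M)\,G_{S*}\phi(s_*).\label{id2}
\end{gather}
\end{lemma}
\begin{proof}
The states $(s_i)^{S,y}$ for $i\in S$, and $(s_*)^{S*,y}$, all equal $s^{S,y}$ with one unit added to the merged atom. Let $\psi(y)$ be the value of $\phi$ at this state, and put $\bar\psi=E\psi(Y)$.

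Suppose $r\ge2$. By (\ref{rates}), the left side of (\ref{id1}) is
$$\Gamma=\kappa_r(t)\Big[\sum_{i\in S}b_i\{\psi(x_i)-\phi(s_i)\}+(r-1)\sigma\{\bar\psi-\phi(s_*)\}\Big].$$
The right side is the same expression with $\psi(x_i)$ replaced by $\{B_SE\psi(Z_S)+\psi(x_i)\}/(B_S+1)$ and $\bar\psi$ by $\{B_SE\psi(Z_S)+\bar\psi\}/(B_S+1)$. In both expressions the $\psi$ terms inside the brackets add up to $B_SE\psi(Z_S)$.

For $S=\{j\}$ the left side is
$$\Gamma=b_j(\partial_j-\partial_t)\phi(s_j)+\bar\psi-\phi(s_*).$$
The right side has the same value, because
$$\frac{b_j}{b_j+1}\{\bar\psi-\phi(s_j)\}+\frac{b_j\phi(s_j)+\bar\psi}{b_j+1}=\bar\psi.$$
This proves (\ref{id1}). Next, expanding $T$ gives
$$MG_ST\phi(s)=\sum_{i\notin S}b_iG_S\phi(s_i)+tG_S\phi(s_*)+\Gamma.$$
For $r\ge2$ this uses the first identity in (\ref{rates}), since the merged state has fresh weight $t-(r-1)\sigma$. For $S=\{j\}$ the derivative of the transition probabilities contributes $\phi(s_j)-\phi(s_*)$, and the change of value of atom $j$ in $s_j$ contributes $\bar\psi-\phi(s_j)$. Substituting the right side of (\ref{id1}) for $\Gamma$ gives (\ref{id2}).
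\end{proof}

For a set $I$ of atoms, let $G^I=\sum_{\emptyset\ne S\subset I}G_S$ and $J_i^I=\sum_{i\in S\subset I}J_{S,i}$. We omit $I$ when it is the set of all atoms of the current state, and write $G_{-i}$ when it is the set of all atoms but $i$. A prime means that atom 1 is excluded as well. Thus $G'=G_{-1}=G'_{-1}$ and $J_1'=0$. Put
$$\cE=t\partial_t+\sum_jb_j\partial_j,\qquad N=\frac tM\,G_{\{*\}}\phi(s_*)=\frac tM\,(\partial_*-\partial_t)\phi(s_*).$$
The two expressions for $N$ agree because the new value is averaged over $F$. Summing (\ref{id1}) over $S$, and including the set $\{*\}$, we get
\begin{equation}\label{sumJ}
\av{(J_i+G_{-i})\phi}=\av{G\phi},\qquad\av{(J_i'+G'_{-i})\phi}=\av{G'\phi}.
\end{equation}
Summing (\ref{id2}) gives the first line below, and the chain rule gives the second:
\begin{equation}\label{comm}
\begin{aligned}
GT\phi&=\av{G\phi}-N,&G'T\phi&=\av{G'\phi}-N,\\
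\partial_\sigma T\phi&=\av{\partial_\sigma\phi}-N,\qquad&\cE T\phi&=\av{\cE\phi}-\av{\partial_i\phi}+\sigma N.
\end{aligned}
\end{equation}
By (\ref{Gpos}), $N\ge0$. Hence (\ref{step}) with $L=-\partial_\sigma$ and induction on the length show that
\begin{equation}\label{dsig}
\partial_\sigma V\le0.
\end{equation}

\begin{lemma}\label{key}
Every value function $V$ satisfies
\begin{align}
(\cE+\sigma G)V&\ge0\qquad\text{if }\beta=\sigma,\label{A}\\
(\cE+\beta G+\sigma G'-\beta\partial_\sigma)V&\ge0\qquad\text{if }\beta>0.\label{B}
\end{align}
\end{lemma}

The theorem will follow from (\ref{B}). The role of (\ref{A}) is to control inner urns during the induction, through the next lemma. For $i\in I$ put
$$\Delta_i^I=\sum_{j\in I}b_j(\partial_i-\partial_j)+t(\partial_i-\partial_t),\qquad\beta_I=t-(|I|-1)\sigma.$$

\begin{lemma}\label{transfer}
For distinct $i,j\in I$ we have
\begin{equation}\label{one}
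\beta_I\sum_{\{i,j\}\subset S\subset I}\kappa_{|S|}(t)=1.
\end{equation}
If (\ref{A}) holds in all problems of some length, then every value function $\phi$ of that length satisfies
\begin{equation}\label{trans}
\Delta_i^I\phi\le\beta_IJ_i^I\phi+\sigma G^{I\setminus\{i\}}\phi.
\end{equation}
\end{lemma}
\begin{proof}
Partition $I\setminus\{i\}$ at random by a Chinese restaurant process: each element in turn starts a new block with weight $\beta_I$, or joins a block of size $d$ with weight $d\sigma$. The law of the partition does not depend on the order of the elements. Placing the elements of a given $d$-set $D$ last shows that $D$ is a block with probability
$$p_D=\frac{\beta_I}{t-d\sigma}\cdot\frac{\sigma}{t-(d-1)\sigma}\cdots\frac{(d-1)\sigma}{t-\sigma}=\beta_I\kappa_{d+1}(t).$$
Every $j$ lies in exactly one block, which proves (\ref{one}). More generally, for an $r$-set $R\subset I\setminus\{i\}$,
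\begin{equation}\label{crp}
\sum_{D\supset R}p_D\,\kappa_r(|D|\sigma)=\kappa_r(t).
\end{equation}
For $r=1$ this is (\ref{one}). For $r\ge2$ place the elements of $R$ first, and put $t_k=\beta_I+k\sigma$. After $k\ge r$ elements have been placed, consider the variable that equals $\kappa_r(d\sigma)$ if $R$ lies in a block of size $d$, and zero if $R$ is divided. For $k=r$ its expectation is
$$\frac{(r-1)!\,\sigma^{r-1}}{t_1\cdots t_{r-1}}\cdot\frac1{(r-1)\sigma}=\kappa_r(t_r).$$
The next element joins the block with probability $d\sigma/t_k$, and then multiplies the variable by $1-(r-1)/d$. So the expectation is multiplied by $1-(r-1)\sigma/t_k=\kappa_r(t_{k+1})/\kappa_r(t_k)$. Since $t_{|I|-1}=t$, we obtain (\ref{crp}).

Now fix a nonempty $D\subset I\setminus\{i\}$ of size $d$, and put
$$\partial_D=\sum_{j\in D}\{b_j(\partial_i-\partial_j)+\sigma(\partial_i-\partial_t)\}.$$
Split $s$ using $D$ and $e=d\sigma$. The inner state $s_D$ has $\beta=\sigma$. Moving $s$ by an amount $z$ in the direction of $\partial_D$ gives the pair of Lemma~\ref{merge}(ii) with parameters $(z,(1-z)s_D)$. Let $\Psi^\circ(z,s')$ be the payoff, for the pair with parameters $(z,s')$, of the strategy that is canonical at $s$. Then
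$$\partial_D\phi(s)=\partial_z\Psi^\circ(0,s_D)-\cE\Psi^\circ(0,s_D),$$
where $\cE$ acts on the inner weights. By Lemma~\ref{merge}(ii) and the argument for (\ref{envelope}), the first term is at most $\phi(s^{D\cup\{i\},x_i})-\phi(s)$.

For the second term, absorb the outer urn into the environment. Then $\Psi(0,\cdot)$ is the value function of a problem of the same length, with the inner urn as its source. Splitting preserves optimal actions, so its canonical strategy at $s_D$ is the strategy just used. Thus (\ref{A}) bounds $-\cE\Psi^\circ(0,s_D)$ by $\sigma G\Psi(0,\cdot)$ at $s_D$. The derivatives and mergers in $G$ preserve the total inner weight. They may therefore be evaluated in the unsplit urn, where only the rates differ. We conclude that
$$\partial_D\phi\le\phi(s^{D\cup\{i\},x_i})-\phi(s)+\sigma\sum_{\emptyset\ne R\subset D}\frac{\kappa_{|R|}(d\sigma)}{\kappa_{|R|}(t)}\,G_R\phi.$$
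By (\ref{one}), $\Delta_i^I=\beta_I(\partial_i-\partial_t)+\sum_Dp_D\partial_D$. Multiplying the last display by $p_D$, summing over $D$ and using (\ref{crp}) gives (\ref{trans}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{key}]
We use induction on the length, for all problems at once. For length zero $V=0$. Assume both inequalities for length $n-1$, and let $\phi$ be a value function of that length. Let $L$ be the operator in (\ref{A}) or (\ref{B}). Since $Lm=0$, by (\ref{step}) it suffices to prove $LT\phi\ge0$. In either case the terms $N$ in (\ref{comm}) cancel, leaving
$$LT\phi=\av{L\phi}-\av{\partial_i\phi}.$$
After a draw the total weight is $M+1$, so that $(M+1)\partial_i=\cE+\Delta_i$ there. We shall prove
\begin{equation}\label{goal}
\av{\Delta_i\phi}\le\av{(L-\cE)\phi}.
\end{equation}
This gives $(M+1)\av{\partial_i\phi}\le\av{L\phi}$, and hence $LT\phi\ge\frac M{M+1}\av{L\phi}\ge0$.

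(i) Consider (\ref{A}), where $\beta=\sigma$. Lemma~\ref{transfer} gives $\Delta_i\phi\le\sigma(J_i+G_{-i})\phi$, and (\ref{goal}) follows from (\ref{sumJ}).

(ii) Consider (\ref{B}). For $i=1$, Lemma~\ref{transfer} gives $\Delta_1\phi\le\beta J_1\phi+\sigma G'\phi$. For $i\ne1$, write $\Delta_i=\Delta_i'+b_1(\partial_i-\partial_1)$. Let $s^{1\to i}$ be the state in which all the weight of atom 1 is given to atom $i$. Lemma~\ref{merge}(ii), with $D=\{1\}$ and $e=0$, and (\ref{envelope}) show that
$$b_1(\partial_i-\partial_1)\phi(s)\le\phi(s^{1\to i})-\phi(s).$$
Lemma~\ref{transfer}, with $I$ the set of all atoms but the first, gives $\Delta_i'\phi\le(\beta+\sigma)J_i'\phi+\sigma G'_{-i}\phi$. Using (\ref{one}) for the set of all atoms, we can combine the two cases as
$$\Delta_i\phi\le\beta J_i\phi+\sigma(J_i'+G'_{-i})\phi-\beta Q_i,$$
where $Q_1=0$ and
$$Q_i(s)=\sum_{S\supset\{1,i\}}\kappa_{|S|}(t)\{\phi(s^{S,x_i})-\phi(s^{1\to i})\},\qquad i\ne1.$$
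By (\ref{sumJ}) and (\ref{Gpos}),
$$\av{\Delta_i\phi}\le\av{(\beta G+\sigma G')\phi}-\beta\av{Q_i}.$$
In view of (\ref{dsig}), it remains to show $\av{Q_i}\ge0$.

Group the terms of $M\av{Q_i}$ according to the set $S$ of old atoms involved. Write $S=\{1\}\cup D$ with $1\notin D$ and $d=|D|$, and define $\psi,\bar\psi$ for $S$ as in the proof of Lemma~\ref{ident}. The group with $d=0$ equals $\bar\psi-\phi(s_*^{1\to*})$. By (\ref{rates}), a group with $d\ge1$ equals $\kappa_{d+1}(t)$ times
\begin{equation}\label{group}
\sum_{i\in D}b_i\{\psi(x_i)-\phi(s_i^{1\to i})\}+d\sigma\{\bar\psi-\phi(s_*^{1\to*})\}.
\end{equation}
Put $B=\sum_{j\in D}b_j+d\sigma$ and $\Sigma=\sum_{j\in D}b_j\psi(x_j)+d\sigma\bar\psi$. Apply Lemma~\ref{merge}(i) to $s_i^{1\to i}$ with the atoms $D$ and $e=d\sigma$, and to $s_*^{1\to*}$ with the atoms $D\cup\{*\}$ and $e=(d+1)\sigma$. This yields
$$\phi(s_i^{1\to i})\le\frac{\Sigma+(b_1+1)\psi(x_i)}{B+b_1+1},\qquad\phi(s_*^{1\to*})\le\frac{\Sigma+(b_1+1)\bar\psi}{B+b_1+1}.$$
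For $d=0$ the second bound is $\bar\psi$. For $d\ge1$ the bounds, weighted by $b_i$ and $d\sigma$, add up to $\Sigma$, so (\ref{group}) is nonnegative. Every group is thus nonnegative, and (\ref{goal}) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{index}]
As noted in Section 3, it suffices to show that $g(\sigma,\beta)$ decreases in $\sigma$ in every problem. This function is a supremum of smooth payoffs whose derivatives are uniformly bounded on compact subsets of $[0,1)$. It is therefore locally Lipschitz. Wherever it is differentiable in $(0,1)$, its derivative agrees with that of the canonical payoff, which touches it from below. That derivative is $E(\partial_\sigma-\partial_1)V$, evaluated at the state (\ref{first}).

At this state $K=1$, $t=\beta$ and $G'=0$. The difference term in $G_{\{1\}}$ has mean zero, since $x_1$ has law $F$. Taking expectations in (\ref{B}) and then using (\ref{dsig}), we obtain
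$$(b_1+\beta)E\partial_1V\ge\beta E\partial_\sigma V\ge(b_1+\beta)E\partial_\sigma V.$$
Hence the derivative of $g$ in $\sigma$ is nonpositive almost everywhere.
\end{proof}

\section{Necessity of the conditions}
We now assemble the preceding results and show that no other parameter pairs are ordered.

\begin{proof}[Proof of Theorem~\ref{main}]
Assume (a), and put $\beta=\theta+\sigma$. Theorems \ref{mean}, \ref{weight} and \ref{index}, in this order, give
$$W(\tilde\sigma,\tilde\theta,\tilde F)\le V(\tilde\sigma,\tilde\theta,\tilde F)\le V(\tilde\sigma,\tilde\theta,F)\le V(\tilde\sigma,\beta-\tilde\sigma,F)\le V(\sigma,\theta,F).$$
The last term equals $W(\sigma,\theta,F)$ if $F$ is continuous or $\sigma=0$. This proves (b) and the final assertion. Clearly (b) implies (c).

Assume (c), and let arm 2 pay $\lambda$. Let $\zeta=\int x\,dP_1(x)$, and let $\tilde\zeta$ be the corresponding variable for the second prior. Under uniform discounting,
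$$n^{-1}W(\sigma,\theta,F)\to E\max(\zeta,\lambda).$$
The upper bound comes from revealing $P_1$. For the lower bound, sample arm 1 a fixed number $k$ of times and then keep the arm with the larger posterior mean; as $k\to\infty$ the posterior mean of arm 1 converges to $\zeta$ in $L^1$.

Thus $E\max(\tilde\zeta,\lambda)\le E\max(\zeta,\lambda)$ for all $\lambda$. As the means are equal, $\tilde\zeta\le_{\rm cx}\zeta$. Moving each atom by at most $\epsilon$ changes $\zeta$ and $\tilde\zeta$ by at most $\epsilon$, so this conclusion extends to $F={\rm Bernoulli}(p)$.

Let $K_k$ be the number of distinct atoms in $k$ draws. For Bernoulli $F$ we have $E\zeta^k=Ep^{K_k}$ and $E(1-\zeta)^k=E(1-p)^{K_k}$, these being the probabilities that $k$ observations all equal 1 or all equal 0 (see Pitman 2018). Both $x^k$ and $(1-x)^k$ are convex on $[0,1]$. Comparing the terms of first order as $p\to0$ gives
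$$\Pr(\tilde K_k=1)\le\Pr(K_k=1),\qquad E\tilde K_k\ge EK_k.$$
With $(x)_k$ denoting the rising factorial, the prediction rule gives
$$\Pr(K_k=1)=\frac{(1-\sigma)_{k-1}}{(\theta+1)_{k-1}},\qquad EK_k=\sum_{j=0}^{k-1}\frac{(\theta+\sigma)_j}{(\theta+1)_j}.$$
In the sum, the $j$th term is the probability that the first atom is missed in the next $j$ draws. By exchangeability this is the probability that draw $j+1$ is new. The first quantity has exact order $k^{-(\theta+\sigma)}$, which forces $\theta+\sigma\le\tilde\theta+\tilde\sigma$. The second has exact order $k^\sigma$, or $\log k$ if $\sigma=0$, which forces $\sigma\le\tilde\sigma$.
\end{proof}

Suppose arm 2 pays a known constant $\lambda$, and let $\Lambda(\sigma,\theta,F)$ be the smallest $\lambda$ for which $W\le\lambda\sum_ka_k$. For regular discount sequences with $a_1>0$ this is the break-even value of arm 1; see Berry and Fristedt (1985) and Lemma 2 of Yu (2011). Theorem~\ref{main} immediately extends the comparison conjectured by Clayton and Berry (1985).

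\begin{corollary}
Suppose $\sigma\le\tilde\sigma$, $\theta+\sigma\le\tilde\theta+\tilde\sigma$ and $\tilde F\le_{\rm icx}F$. If $F$ is continuous or $\sigma=0$, then $\Lambda(\tilde\sigma,\tilde\theta,\tilde F)\le\Lambda(\sigma,\theta,F)$.
\end{corollary}

{\bf Remark 2.} The proofs allow any finite number of competing arms, with any joint prior independent of $P_1$, because these arms can be included in the environment. By truncation, (\ref{mainineq}) also holds for an infinite horizon when $\sum_ka_k<\infty$. In particular the corollary applies to Gittins indices.

{\bf Remark 3.} For $\sigma>0$, part (b) fails if $F$ is allowed to have atoms. Let $F$ be uniform on $\{0,1\}$ and $A_3=(0,0,1)$. After two observations equal to 1, the posterior mean takes two different values according as they came from one atom or from two. If $\lambda$ lies strictly between these values, then $W(\sigma,\theta,F)<V(\sigma,\theta,F)$. Let $\tilde F$ be the law of $Y-\epsilon U$, with $U$ uniform on $(0,1)$. Then $\tilde F\le_{\rm icx}F$, but observations now identify the atoms. For small $\epsilon$ we get $W(\sigma,\theta,\tilde F)\ge V(\sigma,\theta,F)-\epsilon>W(\sigma,\theta,F)$.

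\end{document}
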